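\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{takeaway}{Takeaway}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Levelset kernels and sharp $L^p$ bounds for Fourier integral\\
operators without the factorization condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of derivatives that a Fourier integral operator loses on $L^p$ should depend only on the dimension of the singular support of its kernel.
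In 1991, Seeger, Sogge and Stein considered local canonical graphs over $n$-manifolds whose projection to the base has rank at most $n+k$.
They proved that operators of order $-k|1/p-1/2|$ are bounded on $L^p$, provided that a smooth factorization condition holds.
That condition can fail where the rank drops, even for analytic phases.
We prove the same bound, endpoint included, with no factorization condition.
Together with a known lower bound, this determines the exact $L^p$ regularity of every elliptic Fourier integral operator associated with a local canonical graph.
The proof uses kernels that resemble the levelset integral kernels recently proposed for learning double fibration transforms and are built, in frequency space, from the gradient of the phase.
They give a partition of unity whose estimates do not depend on how the level sets fit together.
\end{abstract}

\medskip

\noindent Fourier integral operators describe wave propagation and the generalized Radon transforms of tomography.
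When the canonical relation is a local canonical graph, operators of order zero are bounded on $L^2$~\cite{H71}.
On $L^p$ they lose at most $(n-1)|1/p-1/2|$ derivatives, by the theorem of Seeger, Sogge and Stein~\cite{SSS}.
This loss occurs when a point singularity is spread over a hypersurface.

If point singularities are spread only over sets of dimension $k$, one expects the loss $k|1/p-1/2|$.
Section~5 of~\cite{SSS} proves this under an additional hypothesis, the \emph{smooth factorization condition}.
It asks that the affine pieces of frequency space on which the phase is linear contain a smooth foliation.
The singularities of these affine fibrations are the subject of a survey and a monograph by Ruzhansky~\cite{R00,R01}, who also showed that the condition can fail~\cite{R02}.
To our knowledge, it has remained open whether the estimate holds without it.

We show that it does (Theorem~\ref{thm:main}).
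The idea has a parallel in operator learning.
Roddenberry, Tzou, Dokmani\'c, de Hoop and Baraniuk~\cite{RTDHB} represent a family of fibers implicitly, as the zero sets of a map that may have more components than the codimension.
They thicken each fiber to width $\lambda^{-1/2}$ and normalize each one separately, so that the family never has to be parameterized.
A smooth parameterization is exactly what is missing when factorization fails.

We apply a similar construction to the level sets of the gradient of the phase.
The normalized fiber measures then have polynomial densities (Lemma~\ref{lem:fibers}), and their thickenings form a partition of unity with bounds depending only on $n$ (Lemma~\ref{lem:decomp}).
This settles the case in which the rank drops only on a null set (Lemma~\ref{lem:generic}), which includes analytic phases.
An induction on scales, based on Lemma~\ref{lem:dichotomy}, extends the estimate to all smooth phases.
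We close with applications to wave groups and to Fourier--Lebesgue spaces.

\section{The Factorization Problem}

Let $X,Y$ be smooth $n$-manifolds.
Let $\cC\subset(T^*X\setminus0)\times(T^*Y\setminus0)$ be a homogeneous canonical relation that is locally the graph of a canonical transformation, and let $\pi:\cC\to X\times Y$ be the projection.
For $1/2<\rho\le1$, we write $I^m_\rho(X,Y;\cC)$ for H\"ormander's class of Fourier integral operators of order $m$ with amplitudes of type $(\rho,1-\rho)$~\cite{H71}.
The standard case is $\rho=1$.

\begin{assumption}\label{ass:rank}
For some integer $0\le k\le n-1$, we have $\rank d\pi\le n+k$ everywhere on $\cC$.
\end{assumption}

In suitable local coordinates, $\cC$ is generated by a phase $x\cdot\xi-\varphi(y,\xi)$, and $\pi$ is the map $(y,\xi)\mapsto(\nabla_\xi\varphi,y)$.
Assumption~\ref{ass:rank} then reads $\rank\varphi''_{\xi\xi}\le k$.

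\begin{definition}[Smooth Factorization~\cite{SSS}]
The relation $\cC$ satisfies the \emph{smooth factorization condition} with parameter $k$ if each of its points has a conic neighborhood on which $\pi=\pi\circ\tilde\pi$, where $\tilde\pi$ is a smooth map into $\cC$, homogeneous of degree zero and of constant rank $n+k$.
\end{definition}

The condition holds if $d\pi$ has constant rank $n+k$, and it always holds for $k=n-1$.
It forces $\ker d\pi$ to contain a smooth subbundle of rank $n-k$.

\begin{example}[Double Fibration Transforms]
Suppose that $\cC$ is the twisted conormal bundle of an incidence submanifold of $X\times Y$ whose fibers have dimension $k$.
Then $d\pi$ has constant rank $n+k$, and integration over the fibers is an operator of order $-k/2$.
\end{example}

\begin{example}[Failure of Factorization]\label{ex:fail}
Let $n\ge3$ and write $\xi=(\xi',\xi_n)$, $y=(y',y_n)$.
Near $y=0$, $\xi=e_n$, put
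\[
\varphi(y,\xi)=y\cdot\xi+(y'\cdot\xi')^2/\xi_n .
\]
Phases of this kind appear in~\cite{R02}.
Here $\rank\varphi''_{\xi\xi}\le1$.
At $\xi=e_n$ and $y'\ne0$, the kernel is the orthogonal complement of $(y',0)$.
Letting $y'\to0$ from all directions shows that a continuous subbundle of the kernels has rank at most one.
So Assumption~\ref{ass:rank} holds with $k=1$, while factorization holds only with parameter $n-1$.
\end{example}

The known general bounds are the following.

\begin{proposition}\label{prop:known}
Let $1<p<\infty$ and suppose that Assumption~\ref{ass:rank} holds.
\begin{enumerate}
\item[(a)] \textup{(\cite[Section~5]{SSS})} If $\cC$ satisfies the smooth factorization condition with parameter $k$, then every $T\in I^m_\rho(X,Y;\cC)$ is bounded from $L^p_{\rm comp}$ to $L^p_{\rm loc}$ when
\begin{equation}\label{eq:order}
m\le-\big(k+(n-k)(1-\rho)\big)\,\Big|\frac1p-\frac12\Big| .
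\end{equation}
\item[(b)] \textup{(\cite{R99})} If the rank $n+k$ is attained and $T\in I^m_1(X,Y;\cC)$ is elliptic with $m>-k|1/p-1/2|$, then $T$ is not bounded from $L^p_{\rm comp}$ to $L^p_{\rm loc}$.
\end{enumerate}
\end{proposition}

Earlier work narrowed the gap between (a) and (b) in two ways.
Factorization was shown to be automatic for analytic translation-invariant operators of low dimension or low rank~\cite{R00,R01}.
Also, particular operators that violate it were shown to be bounded nonetheless~\cite{R02}.

\section{Regularity from Rank Alone}

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and $1/2<\rho\le1$, and suppose that Assumption~\ref{ass:rank} holds.
Then every $T\in I^m_\rho(X,Y;\cC)$ whose order satisfies \eqref{eq:order} is bounded from $L^p_{\rm comp}(Y)$ to $L^p_{\rm loc}(X)$.
\end{theorem}

Combining this with Proposition~\ref{prop:known}(b), an elliptic $T\in I^m_1(X,Y;\cC)$ is bounded \emph{if and only if}
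\[
m\le-\big(\max\rank d\pi-n\big)\,|1/p-1/2| .
\]
For phases such as that of Example~\ref{ex:fail}, Proposition~\ref{prop:known}(a) gives a loss $n-1$ times larger.

\begin{takeaway}
Singularities of the affine fibration cost no derivatives on $L^p$.
\end{takeaway}

Theorem~\ref{thm:main} rests on an estimate for a single phase.
Let $\|v\|_A=\|\hat v\|_{L^1(\R^n)}$.
This norm is unchanged by modulations and by invertible affine changes of variable.
To measure amplitudes that oscillate at frequency $M\ge1$, put
\[
u^*_M(\xi)=\max_{0\le l\le n}\ \sup_{|h|\le1/M}M^{-l}|\nabla^lu(\xi+h)|,
\qquad \|u\|_M=\|u^*_M\|_{L^2},
\]
where $|\nabla^lu|$ is the norm of the $l$th derivative as a multilinear form.

\begin{theorem}\label{thm:osc}
Let $1\le k\le n$, and let $K$ be a compact subset of an open set $\Omega\subset\R^n$.
Let $\phi\in C^\infty(\Omega)$ be real, with $\rank\phi''\le k$ everywhere and $|\nabla^l\phi|\le E$ for $2\le l\le4n^2$.
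Then, for all smooth $u$ supported in $K$ and all $1\le M\le\lambda$,
\begin{equation}\label{eq:osc}
\|e^{i\lambda\phi}u\|_A\le C\,\lambda^{k/2}M^{(n-k)/2}\,\|u\|_M ,
\end{equation}
where $C$ depends only on $n,K,\Omega$ and $E$.
\end{theorem}

The constant involves no lower bound on any minor of $\phi''$, and no regularity of $\ker\phi''$.
We may therefore apply \eqref{eq:osc} to $\varphi(y,\cdot)$ for one $y$ at a time, without comparing the fibrations at different points $y$.

\section{Levelset Partitions of Unity}

Under factorization, one proves such bounds by cutting frequency space into $\lambda^{k/2}$ plates of thickness $\lambda^{-1/2}$ that follow the foliation.
When the fibration is singular, neighboring plates may cross at large angles.
We allow them to cross, and use a continuous family of plates with three properties:
\begin{enumerate}
\item[(i)] the phase is nearly affine on each plate;
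\item[(ii)] each plate carries a weight that varies on unit scale in the long directions;
\item[(iii)] the weights integrate exactly to one.
\end{enumerate}

The levelset integral kernel of~\cite{RTDHB} averages a function against the probability density proportional to $e^{-\lambda|f(\eta,\cdot)|^2}$.
It is derived there by mollifying measures on the fibers $\{f(\eta,\cdot)=0\}$.
Its singular limit is the probability measure on the fiber whose density is inversely proportional to the product of the nonzero singular values of $\nabla_\xi f$.
Our fiber measures have the same form if we take
\[
f(\eta,\xi)=\nabla\phi(\xi)-\nabla\phi(\eta)
\]
and keep the component of the fiber that contains $\eta$.
Everything needed about these measures is proved below.

\subsection{Fiber Measures}

Let $B_r$ be the open ball of radius $r$ about the origin.
Let $\phi\in C^\infty(B_4)$ be real with $\rank\phi''\le j$, and let $U$ be the open set where the rank equals $j$.
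For $\eta\in U$, put
\[
V_\eta=\ker\phi''(\eta),\qquad
G_\eta=(\eta+V_\eta)\cap B_4,\qquad
J(\eta)=\big|\det\phi''(\eta)|_{V_\eta^\perp}\big| ,
\]
with $J=1$ if $j=0$.
We write $\cH^l$ for Hausdorff measure.

\begin{lemma}[Polynomial Densities]\label{lem:fibers}
For each $\eta\in U$, the fiber $G_\eta$ lies in $U$.
On $G_\eta$, both $\nabla\phi$ and $\ker\phi''$ are constant, and $1/J$ is a polynomial of degree at most $j$.
If $\mu_\eta$ is the probability measure on $G_\eta$ proportional to $J^{-1}\cH^{n-j}$, then for all Borel $F\ge0$,
\begin{equation}\label{eq:disint}
\int_U\Big(\int F\,d\mu_\eta\Big)d\eta=\int_UF(\xi)\,d\xi .
\end{equation}
\end{lemma}

A polynomial of bounded degree that is a probability density on a ball of fixed size has bounded derivatives.
So the fiberwise normalization gives property (ii), however small $J$ may be.

\subsection{Thickened Fibers}

\begin{assumption}\label{ass:generic}
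The real function $\phi\in C^\infty(B_4)$ satisfies $\rank\phi''\le j$ everywhere, with equality almost everywhere.
\end{assumption}

\begin{definition}
Fix a nonnegative $\chi\in C_c^\infty(B_1)$ of integral one, and put $\chi_\delta=\delta^{-n}\chi(\cdot/\delta)$.
For $0<\delta\le1$, the \emph{levelset kernel} of $\phi$ at width $\delta$ is $L^\delta_\eta=\mu_\eta*\chi_\delta$, for $\eta\in U$.
\end{definition}

Under Assumption~\ref{ass:generic}, formula \eqref{eq:disint} with $F=\chi_\delta(\xi-\cdot)$ gives property (iii):
\begin{equation}\label{eq:unity}
\int_UL^\delta_\eta(\xi)\,d\eta=1\qquad\text{for all }\xi\in B_1 .
\end{equation}

We now rescale each plate to unit size.
Let $c_\eta$ be the point of $G_\eta$ nearest to the origin, and let $U_\delta=\{\eta\in U:|c_\eta|<1+\delta\}$.
Write $\zeta\in\R^n$ as $s+w$ with $s\in V_\eta$ and $w\in V_\eta^\perp$, using orthonormal coordinates in each factor.
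Put
\[
\Psi_\eta(\zeta)=c_\eta+s+\delta w,\qquad Q_r=\{|s|\le r,\ |w|\le r\}.
\]
The map $\Psi_\eta$ is $1$-Lipschitz.
For $\eta\in U_\delta$ it sends $Q_1$ into $B_4$, and also $Q_2$ if $\delta\le1/5$.
By Lemma~\ref{lem:fibers}, $\phi$ has the same first-order Taylor polynomial $\ell_\eta$ at every point of $G_\eta$.
On these boxes, Taylor's formula gives property (i):
\begin{equation}\label{eq:taylor}
\delta^{-2}(\phi-\ell_\eta)(\Psi_\eta\zeta)
=\int_0^1(1-t)\,\big\langle\phi''(c_\eta+s+t\delta w)\,w,w\big\rangle\,dt .
\end{equation}

\begin{lemma}[Levelset Decomposition]\label{lem:decomp}
Suppose that Assumption~\ref{ass:generic} holds, and let $u\in C_c^\infty(B_1)$, $M\ge1$ and $0<\delta\le1$.
For $\eta\in U_\delta$, put $u_\eta=\delta^j(uL_\eta^\delta)\circ\Psi_\eta$.
Then $\supp u_\eta\subset Q_1$, and for every real $\psi\in C^\infty(B_4)$,
\begin{equation}\label{eq:split}
\|e^{i\psi}u\|_A\le\delta^{-j}\int_{U_\delta}\|e^{i\psi\circ\Psi_\eta}u_\eta\|_A\,d\eta .
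\end{equation}
Moreover, there are functions $g_\eta\ge0$ such that
\begin{equation}\label{eq:envelope}
|\partial_s^\alpha\partial_w^\gamma u_\eta(\zeta')|\le M^{|\alpha|}(1+\delta M)^{|\gamma|}g_\eta(\zeta)
\quad\text{whenever }|\alpha|+|\gamma|\le n,\ |\zeta'-\zeta|\le1/M,
\end{equation}
and
\begin{equation}\label{eq:mass}
\int_{U_\delta}\|g_\eta\|_{L^2}\,d\eta\le C\|u\|_M .
\end{equation}
The constant $C$ depends only on $n$.
\end{lemma}

The choice $\delta=\max(\lambda^{-1/2},M/\lambda)$ gives a first case of Theorem~\ref{thm:osc}.

\begin{lemma}[Almost Constant Rank]\label{lem:generic}
If Assumption~\ref{ass:generic} holds with $j=k$, then \eqref{eq:osc} holds for $u\in C_c^\infty(B_1)$ and $1\le M\le\lambda$.
The constant depends only on $n$ and on a bound for $\|\phi''\|_{C^n(B_4)}$.
\end{lemma}

\begin{remark}
That the fibers are affine and extend to the boundary is a classical fact about developable hypersurfaces~\cite{CL,HN}.
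Disintegrations along affine pieces are familiar from convex geometry and optimal transport~\cite{CD,K}.
A continuously averaged partition of unity also appears in Tao's weak-type estimate for $k=n-1$~\cite{T}.
\end{remark}

\section{Stability under Loss of Rank}

Assumption~\ref{ass:generic} holds for every analytic phase, with $j$ its maximal rank.
For a smooth phase, the rank may drop on a nowhere dense set of positive measure, and then \eqref{eq:unity} fails.
We show that, at small scales, this can happen only near a polynomial phase of \emph{smaller} rank.

Put $D=4n$ and $N=4n^2$.
For $0<\varepsilon\le1$, let $\cF_\varepsilon$ be the set of real $\phi\in C^\infty(B_4)$ such that
\[
\rank\phi''\le k,\qquad
|\nabla^l\phi|\le1\ \ (2\le l<D),\qquad
|\nabla^l\phi|\le\varepsilon\ \ (D\le l\le N).
\]

\begin{lemma}[Dichotomy]\label{lem:dichotomy}
Let $1\le k\le n$.
For every $0<\delta<1$ there is an $\varepsilon$ such that each $\phi\in\cF_\varepsilon$ has one of the following properties.
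\begin{enumerate}
\item[(I)] $\rank\phi''=k$ almost everywhere.
\item[(II)] There is a real polynomial $P$ of degree less than $D$ with $\rank P''\le k-1$ everywhere and $\|\phi-P\|_{C^N(B_4)}\le2\delta^2$.
\end{enumerate}
\end{lemma}

In case (II) we decompose with the levelset kernel of $P$, at a fixed width $\delta$.
This costs at most $\delta^{-(k-1)}$.
It also replaces $\lambda$ by $\delta^2\lambda$, which gains $\delta^k$.
The spare power of $\delta$ pays for returning the rescaled phases to $\cF_\varepsilon$, and Theorem~\ref{thm:osc} follows with no loss (Appendix~\ref{app:osc}).

\begin{remark}
A gain from degenerate curvature is exploited in~\cite{T}.
Rescaling arguments that compare a phase with a degenerate polynomial are used in decoupling theory; see, for instance,~\cite{LY}.
\end{remark}

\begin{takeaway}
Separately normalized fibers can replace a smooth foliation of frequency space.
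\end{takeaway}

\section{Applications: Wave Groups and Fourier--Lebesgue Spaces}

Let $H$ be a positive self-adjoint elliptic classical pseudodifferential operator of order one on a closed $n$-manifold.
Let $x(t;y,\xi)$ be the position at time $t$ of the bicharacteristic that starts at $(y,\xi)$, and put $k(t)=\max_{y,\xi}\rank\partial_\xi x(t;y,\xi)$.

\begin{corollary}\label{cor:wave}
For every $t\in\R$ and $1<p<\infty$, the operator $e^{-itH}$ is bounded from $W^{\sigma,p}$ to $L^p$ if and only if $\sigma\ge k(t)\,|1/p-1/2|$.
\end{corollary}

Here $W^{\sigma,p}$ is the Bessel potential space.
No assumption on the caustics is needed.

The second application concerns the spaces $\cF L^p$, normed by $\|\hat f\|_{L^p}$.
Cordero, Nicola and Rodino showed that Fourier integral operators lose at most $n|1/p-1/2|$ derivatives on these spaces locally~\cite{CNR}.
Nicola replaced $n$ by the rank of the spatial Hessian of the phase, assuming a smooth affine fibration~\cite{N}.
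For $p\le2$, we remove that assumption.

\begin{corollary}\label{cor:FL}
Let $K\subset\Omega$ be as in Theorem~\ref{thm:osc}, and let $1\le k\le n$.
Let $\Phi$ be real and smooth on $\Omega\times(\R^n\setminus0)$, homogeneous of degree one in $\xi$, with $\det\Phi''_{x\xi}\ne0$ and $\rank\Phi''_{xx}\le k$.
Let $a\in S^m_{1,0}$ be supported in $K\times\{|\xi|\ge1\}$.
Then
\[
Sf(x)=\int e^{i\Phi(x,\xi)}a(x,\xi)\hat f(\xi)\,d\xi
\]
is bounded on $\cF L^p$ whenever $1\le p\le2$ and $m\le-k(1/p-1/2)$.
\end{corollary}

\section{Conclusion}

For a local canonical graph, the maximal rank of the projection to the base determines the sharp order for $L^p$ boundedness, and the smooth factorization condition is unnecessary.
The tool is a levelset kernel, built from the gradient of the phase, whose estimates involve one fiber at a time.
We have not treated amplitudes of type $\rho=1/2$, complex phases, the weak-type $(1,1)$ estimate at order $-k/2$, or the range $p>2$ in Corollary~\ref{cor:FL}.

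\appendix

\section{Proof of Lemma~\ref{lem:fibers}}

\begin{proof}
If $j=0$, then $\phi$ is affine and $G_\eta=B_4$, and all claims are immediate.
Let $j\ge1$.

\emph{Local structure.}
Fix $\eta\in U$, and write nearby points as $\eta+s+w$ with $s\in V_\eta$ and $w\in V_\eta^\perp$.
The block $\phi_{ww}$ is invertible near $\eta$.
Hence $(s,z)$, with $z=\phi_w$, are local coordinates, which we let range over a product of balls.
In these coordinates the map $\nabla\phi=(\phi_s,z)$ has rank $j+\rank\partial_s(\phi_s)$.
The rank is at most $j$, so $\phi_s=-b(z)$ depends only on $z$.

The partial Legendre transform $h(s,z)=z\cdot w-\phi$ satisfies $h_s=b(z)$ and $h_z=w$.
Thus $h$ is affine in $s$, and so are
\[
w=h_z(s,z)\qquad\text{and}\qquad \phi_{ww}^{-1}=h_{zz}(s,z).
\]
The level set of $\nabla\phi$ through $\eta$ is given locally by fixing $z$.
It is therefore an open piece of an affine plane of dimension $n-j$.
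At each of its points, its tangent space lies in $\ker\phi''$ and has the same dimension.
So the plane is $\eta+V_\eta$, the kernel equals $V_\eta$ along it, and the inverse of $\phi''|_{V_\eta^\perp}$ is affine along it.

\emph{Extension to the whole fiber.}
By the local statement, $\{\xi\in G_\eta:\ker\phi''(\xi)=V_\eta\}$ is open in $G_\eta$.
Let $O$ be its component containing $\eta$.
On $O$, the gradient $\nabla\phi$ is constant, and there is a single affine matrix function $R$ such that
\[
\phi''(\xi)V_\eta=0,\qquad \phi_{ww}(\xi)R(\xi)=I .
\]
Both identities extend by continuity to the closure of $O$ in $G_\eta$, and together they imply $\ker\phi''(\xi)=V_\eta$.
So $O$ is also closed in the convex set $G_\eta$, and $O=G_\eta$.
Finally, $1/J=|\det R|$ on $G_\eta$, and $\det R$ does not vanish there.
Hence $1/J$ is a polynomial of degree at most $j$.

\emph{Disintegration.}
Near each point of $U$, the map $\nabla\phi$ is a submersion onto a $j$-dimensional submanifold of $\R^n$, with Jacobian $J$.
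The coarea formula and a partition of unity on $U$ give
\begin{equation}\label{eq:coarea}
\int_UF\,d\xi=\int_{\R^n}\int_{U\cap\{\nabla\phi=z\}}F\,J^{-1}\,d\cH^{n-j}\,d\cH^j(z).
\end{equation}
Each set $U\cap\{\nabla\phi=z\}$ is a manifold whose countably many components are fibers.
The function $\bar F(\eta)=\int F\,d\mu_\eta$ is measurable, because $V_\eta$ and the Taylor coefficients of $1/J$ at $\eta$ depend continuously on $\eta\in U$.
It is constant on each fiber, and has the same integral there as $F$ against $J^{-1}\cH^{n-j}$.
Applying \eqref{eq:coarea} to $F$ and to $\bar F$ proves \eqref{eq:disint}.
\end{proof}

\section{Proof of Lemma~\ref{lem:decomp}}

\begin{proof}
All constants in this proof depend only on $n$.
If $\eta\in U\setminus U_\delta$, then $L^\delta_\eta$ vanishes on $B_1$.
By \eqref{eq:unity},
\[
e^{i\psi}u=\int_{U_\delta}e^{i\psi}uL^\delta_\eta\,d\eta .
\]
Minkowski's inequality and the affine invariance of $\|\cdot\|_A$ give \eqref{eq:split}.

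Let $\eta\in U_\delta$.
Since $|c_\eta|<2$, the fiber $G_\eta$ is a ball about $c_\eta$ of radius between $3$ and $4$.
Let $q_\eta(s)$ be the density of $\mu_\eta$ at $c_\eta+s$.
It is a polynomial of degree at most $n$, positive and of integral one on this ball.
By equivalence of norms on polynomials, $q_\eta\le C$ there.
For $|s|\le2$,
\[
\delta^jL^\delta_\eta(\Psi_\eta\zeta)=\theta_\eta(\zeta):=\int_{V_\eta}q_\eta(s-\delta t)\,\chi(t+w)\,dt .
\]
The function $\theta_\eta$ vanishes for $|w|\ge1$.
The function $u\circ\Psi_\eta$ vanishes for $|s|\ge1$, because $c_\eta\perp V_\eta$.
So $u_\eta=(u\circ\Psi_\eta)\theta_\eta$ is supported in $Q_1$.

Put $\tau=\max(\delta,1/M)\le1$.
For $|s|\le2$, let $\bar q_\eta(s)$ be the mean of $q_\eta$ over $\{|s'-s|\le\tau\}$, a ball on which $q_\eta$ is positive.
Equivalence of norms, rescaled to this ball, gives
\[
\sup_{|s'-s|\le2\tau}|\partial^\alpha q_\eta(s')|\le C\tau^{-|\alpha|}\bar q_\eta(s)\le CM^{|\alpha|}\bar q_\eta(s).
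\]
Now let $\zeta'\in Q_1$ and $|\zeta'-\zeta|\le1/M$, so that $\zeta=s+w\in Q_2$.
For $|\alpha|+|\gamma|\le n$, we obtain
\[
|\partial_s^\alpha\partial_w^\gamma\theta_\eta(\zeta')|\le CM^{|\alpha|}\bar q_\eta(s),
\qquad
|\partial_s^\alpha\partial_w^\gamma(u\circ\Psi_\eta)(\zeta')|\le M^{|\alpha|}(\delta M)^{|\gamma|}u_M^*(\Psi_\eta\zeta).
\]
By the Leibniz rule, \eqref{eq:envelope} holds with
\[
g_\eta(\zeta)=C\,\mathbf 1_{Q_2}(\zeta)\,\bar q_\eta(s)\,u_M^*(\Psi_\eta\zeta).
\]

It remains to prove \eqref{eq:mass}.
Since $\bar q_\eta^2\le C\bar q_\eta$, Fubini's theorem gives
\[
\|g_\eta\|_{L^2}^2\le C\int F_\eta\,d\mu_\eta ,
\]
where $F_\eta(\xi)$ is the mean of $(u_M^*)^2$ over the set
\[
\xi+\{t\in V_\eta:|t|\le\tau\}+\{w\in V_\eta^\perp:|w|\le2\delta\}.
\]
We bound $F_\eta$ by a function that does not depend on $\eta$.
If $\delta\ge1/M$, let $F(\xi)$ be the mean of $(u^*_M)^2$ over $\xi+B_{3\delta}$.
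If $\delta<1/M$, let $F(\xi)$ be its supremum over $\xi+B_{3/M}$.
In both cases $F_\eta\le CF$ and $\int F\le C\|u\|_M^2$.
In the second case, the last bound follows by covering a ball of radius $4/M$ with boundedly many balls of radius $1/M$.
By \eqref{eq:disint},
\[
\int_{U_\delta}\|g_\eta\|_{L^2}^2\,d\eta\le C\int F\,d\xi\le C\|u\|_M^2 .
\]
Since $U_\delta\subset B_4$, the Cauchy--Schwarz inequality gives \eqref{eq:mass}.
\end{proof}

\section{Proof of Lemma~\ref{lem:generic}}

We rescale the elementary bound $\|v\|_A\le C\|v\|_{W^{n,2}}$.
For an orthogonal splitting $\zeta=s+w$ in which $w$ has $k$ components, and for $M_1,M_2>0$, it becomes
\begin{equation}\label{eq:bernstein}
\|v\|_A\le CM_1^{(n-k)/2}M_2^{k/2}\sum_{|\alpha|+|\gamma|\le n}M_1^{-|\alpha|}M_2^{-|\gamma|}\|\partial_s^\alpha\partial_w^\gamma v\|_{L^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Put $\delta=\max(\lambda^{-1/2},M/\lambda)\le1$ and $\Lambda=\lambda\delta^2=\max(1,M^2/\lambda)$.
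Then $1\le\Lambda\le M$ and $\delta M\le\Lambda$.
Let $\phi_\eta=\delta^{-2}(\phi-\ell_\eta)\circ\Psi_\eta$.
By \eqref{eq:taylor}, $\|\phi_\eta\|_{C^n(Q_1)}\le C\|\phi''\|_{C^n(B_4)}$.
Together with \eqref{eq:envelope}, this gives
\[
\big|\partial_s^\alpha\partial_w^\gamma\big(e^{i\Lambda\phi_\eta}u_\eta\big)\big|\le CM^{|\alpha|}\Lambda^{|\gamma|}g_\eta
\qquad(|\alpha|+|\gamma|\le n).
\]
The phases $\lambda\phi\circ\Psi_\eta$ and $\Lambda\phi_\eta$ differ by an affine function.
Apply \eqref{eq:split}, then \eqref{eq:bernstein} with $M_1=M$ and $M_2=\Lambda$, and then \eqref{eq:mass}:
\[
\|e^{i\lambda\phi}u\|_A
\le C\delta^{-k}M^{(n-k)/2}\Lambda^{k/2}\int_{U_\delta}\|g_\eta\|_{L^2}\,d\eta
\le C\lambda^{k/2}M^{(n-k)/2}\|u\|_M .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:dichotomy}}

\begin{proof}
Subtracting an affine function, assume that $\phi(0)=0$ and $\nabla\phi(0)=0$.
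Let $P_\phi$ be the Taylor polynomial of $\phi$ at $0$ of degree $D-1$.
It lies in a compact set $\mathcal K$ of polynomials that depends only on $n$, and
\[
\|\phi-P_\phi\|_{C^N(B_4)}\le C\varepsilon .
\]
Let $\mathcal V$ be the set of real polynomials of degree less than $D$ whose Hessian has rank at most $k-1$ everywhere.
Measure distances in $C^N(B_4)$, and take $\varepsilon$ with $C\varepsilon\le\delta^2$.
If $\dist(P_\phi,\mathcal V)<\delta^2$, then (II) holds.

Otherwise $P_\phi$ lies in the compact set $\mathcal K_\delta=\{P\in\mathcal K:\dist(P,\mathcal V)\ge\delta^2\}$.
For $P\in\mathcal K_\delta$, some $k\times k$ minor of $P''$ is a nonzero polynomial, of degree at most $k(D-3)\le N-2$.
Consider the sum of the absolute values of all derivatives of order at most $N-2$ of all such minors.
It is positive and continuous on $\mathcal K_\delta\times\overline{B_4}$, so it is at least some $c(\delta)>0$.
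If $\varepsilon$ is small in terms of $\delta$, the corresponding sum for $\phi$ is positive on $B_4$.

The gradient of a smooth function vanishes almost everywhere on its zero set.
By iteration, so do all its derivatives.
Hence the common zero set of the $k\times k$ minors of $\phi''$ is null, which is (I).
\end{proof}

\section{Proof of Theorem~\ref{thm:osc}}\label{app:osc}

\begin{proof}
Fix $\beta\in C_c^\infty(B_1)$ and a lattice $\mathcal L\subset\R^n$ with $\sum_{\nu\in\mathcal L}\beta(\cdot-\nu)=1$.
Let $\delta$ be a small constant, to be chosen in terms of $n$, and put $d=\delta^{1/(2n)}$.
Then
\[
d^D=\delta^2,\qquad d^{-n}=\delta^{-1/2}.
\]
We require $5d\le1$, so that also $\delta\le1/5$.
Take $\varepsilon$ from Lemma~\ref{lem:dichotomy}.
Until the last paragraph, constants named $C,C_1,C_2$ depend only on $n$, and not on $\delta$ or $\varepsilon$.

For $\lambda_0\ge1$, let $\mathcal A$ be the best constant in \eqref{eq:osc} over all $\phi\in\cF_\varepsilon$, $u\in C_c^\infty(B_1)$ and $1\le M\le\lambda\le\lambda_0$.
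After we subtract the affine part of $\phi$, inequality \eqref{eq:bernstein} with $M_1=M_2=\lambda$ gives
\begin{equation}\label{eq:trivial}
\|e^{i\lambda\phi}u\|_A\le C\lambda^{n/2}\|u\|_M .
\end{equation}
So $\mathcal A$ is finite.
We bound it independently of $\lambda_0$.

Fix $\phi,u,M,\lambda$ as above.
If $\delta^2\lambda<M$, then \eqref{eq:trivial} gives \eqref{eq:osc} with constant $C\delta^{-n}$.
In case (I), Lemma~\ref{lem:generic} gives \eqref{eq:osc} with constant $C$.
It remains to treat case (II) with $\delta^2\lambda\ge M$.

\emph{Decomposition along the polynomial.}
The polynomial $P$ satisfies Assumption~\ref{ass:generic} for some $j\le k-1$.
Apply Lemma~\ref{lem:decomp} to $P$, and let $\Psi_\eta,\ell_\eta,u_\eta,g_\eta$ be the resulting objects.
Put
\[
\phi_\eta=\delta^{-2}(\phi-\ell_\eta)\circ\Psi_\eta
=\delta^{-2}(P-\ell_\eta)\circ\Psi_\eta+\delta^{-2}(\phi-P)\circ\Psi_\eta .
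\]
The polynomial $P''$ is bounded by $3$ on $B_4$, so all its derivatives are bounded by $C$.
By \eqref{eq:taylor} for $P$, the first term is bounded in $C^N(Q_2)$.
So is the second, by (II) and because $\Psi_\eta$ is affine and $1$-Lipschitz.
Thus, on $Q_2$,
\begin{equation}\label{eq:rescaled}
\rank\phi_\eta''\le k,\qquad
|\nabla^l\phi_\eta|\le C_1\ \ (l\le N),\qquad
|\nabla^l\phi_\eta|\le\delta^{-2}\varepsilon\ \ (D\le l\le N).
\end{equation}
The first and last statements follow directly from $\phi\in\cF_\varepsilon$ and the definition of $\phi_\eta$.

\emph{Return to the class.}
For $\nu\in\mathcal L$, put
\[
u_{\eta,\nu}(\zeta)=\beta(\zeta)\,u_\eta\big(d(\nu+\zeta)\big),\qquad
\phi_{\eta,\nu}(\zeta)=\phi_\eta\big(d(\nu+\zeta)\big).
\]
At most $Cd^{-n}$ of the functions $u_{\eta,\nu}$ are nonzero, and we keep only these indices.
For them, $d(\nu+B_4)\subset Q_2$, since $5d\le1$.
We require $C_1d^2\le1$.
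Then \eqref{eq:rescaled} and $d^D=\delta^2$ show that $\phi_{\eta,\nu}\in\cF_\varepsilon$.

Since $1+\delta M\le2M$, the bound \eqref{eq:envelope} gives
\[
(u_{\eta,\nu})^*_M(\zeta)\le C\,\mathbf 1_{B_2}(\zeta)\,g_\eta\big(d(\nu+\zeta)\big).
\]
The balls $d(\nu+B_2)$ have bounded overlap, so $\sum_\nu\|u_{\eta,\nu}\|_M^2\le Cd^{-n}\|g_\eta\|_{L^2}^2$.
By the Cauchy--Schwarz inequality,
\[
\sum_\nu\|u_{\eta,\nu}\|_M\le Cd^{-n}\|g_\eta\|_{L^2}.
\]

\emph{Closing the induction.}
We have $M\le\delta^2\lambda\le\lambda_0$, so the definition of $\mathcal A$ applies at frequency $\delta^2\lambda$.
Using \eqref{eq:split}, affine invariance and \eqref{eq:mass},
\begin{align*}
\|e^{i\lambda\phi}u\|_A
&\le\delta^{-j}\int_{U_\delta}\sum_\nu\big\|e^{i\delta^2\lambda\phi_{\eta,\nu}}u_{\eta,\nu}\big\|_A\,d\eta\\
&\le C\,\delta^{-(k-1)}d^{-n}\,\mathcal A\,(\delta^2\lambda)^{k/2}M^{(n-k)/2}\|u\|_M\\
&\le C_2\,\delta^{1/2}\mathcal A\,\lambda^{k/2}M^{(n-k)/2}\|u\|_M .
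\end{align*}
Choose $\delta$ to meet the two earlier requirements and $C_2\delta^{1/2}\le1/2$.
The three cases together give $\mathcal A\le\max(C\delta^{-n},\mathcal A/2)$.
Hence $\mathcal A\le C\delta^{-n}$ for every $\lambda_0$.

\emph{General phases.}
Given $K,\Omega,E$, choose $0<d_0\le1$ with $5d_0\le\dist(K,\R^n\setminus\Omega)$ and $Ed_0^2\le\varepsilon$.
Cut $u$ into the rescaled pieces $\beta(\zeta)u(d_0(\nu+\zeta))$.
The number of nonzero pieces is bounded in terms of $K$ and $d_0$, and each has norm $\|\cdot\|_M$ at most $Cd_0^{-n/2}\|u\|_M$.
The corresponding phases $\phi(d_0(\nu+\zeta))$ lie in $\cF_\varepsilon$.
Summing over the pieces proves \eqref{eq:osc}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We follow the outline of~\cite{SSS}: a Hardy space estimate, then interpolation.
The dependence on $M$ in Theorem~\ref{thm:osc} takes the place of the exceptional sets used there.

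\begin{proof}
If $k=0$, then $d\pi$ has constant rank $n$, and Proposition~\ref{prop:known}(a) applies.
Let $k\ge1$, and put $\kappa=k+(n-k)(1-\rho)$.
The hypotheses are invariant under taking adjoints, so we may assume $1<p\le2$.

\emph{Reduction.}
We use two standard facts~\cite[Chapter~4]{H71}; see also~\cite[Section~25.3]{H85} and~\cite{SSS}.
First, suppose that the kernel of $T$ is cut off to a compact set.
Then, up to a smoothing operator, changes of coordinates and cutoffs in $x$, the operator is a finite sum of operators
\begin{equation}\label{eq:local}
T_af(x)=\iint e^{i(x\cdot\xi-\varphi(y,\xi))}a(y,\xi)f(y)\,dy\,d\xi,\qquad a\in S^m_{\rho,1-\rho}.
\end{equation}
Here $\varphi$ is real, homogeneous of degree one in $\xi$, and smooth near $\overline{\mathcal O}\times(\overline\Gamma\setminus0)$, for an open ball $\mathcal O$ and an open cone $\Gamma$.
It satisfies $\det\varphi''_{y\xi}\ne0$ and, by Assumption~\ref{ass:rank}, $\rank\varphi''_{\xi\xi}\le k$.
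The amplitude vanishes unless $|\xi|\ge2$ and $(y,\xi/|\xi|)$ lies in a fixed compact subset of $\mathcal O\times\Gamma$.
Second, when $m=0$, the operator $T_a$ is bounded on $L^2(\R^n)$, with norm controlled by finitely many seminorms of $a$.

We claim that if $m=-\kappa/2$, then
\begin{equation}\label{eq:atom}
\|T_af\|_{L^1}\le C
\end{equation}
for every atom $f$, with $C$ controlled by finitely many seminorms of $a$.
An atom is a function supported in a ball $B$ of some radius $r$, with $\int f=0$ and $\|f\|_{L^2}\le r^{-n/2}$.
We may assume that $B$ meets $\mathcal O$, and we fix $y_0\in B\cap\mathcal O$.
With $r_0=\min(r,1)$, we have $\|f\|_{L^2}\le r_0^{-n/2}$, and $|y-y_0|\le Cr_0$ on $B\cap\mathcal O$.

\emph{Freezing the phase.}
Use a dyadic partition of unity to write $a=\sum_\lambda a_\lambda$, where $\lambda=1,2,4,\dots$ and $a_\lambda$ is supported in $\lambda/2\le|\xi|\le2\lambda$.
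The Fourier transform of $T_{a_\lambda}f$ at $\lambda\xi$ is $(2\pi)^ne^{-i\lambda\varphi(y_0,\xi)}u_\lambda(\xi)$, where
\[
u_\lambda(\xi)=\int F_\lambda(y,\xi)f(y)\,dy,\qquad
F_\lambda(y,\xi)=e^{-i\lambda(\varphi(y,\xi)-\varphi(y_0,\xi))}a_\lambda(y,\lambda\xi).
\]
All $u_\lambda$ are supported in one compact subset $K$ of $\Omega=\{\xi\in\Gamma:1/4<|\xi|<4\}$.
Put $M=\max(\lambda r_0,\lambda^{1-\rho})\in[1,\lambda]$.
By Fourier inversion, dilation invariance and Theorem~\ref{thm:osc} for the phase $-\varphi(y_0,\cdot)$,
\begin{equation}\label{eq:dyadic}
\|T_{a_\lambda}f\|_{L^1}\le C\lambda^{k/2}M^{(n-k)/2}\|u_\lambda\|_M ,
\end{equation}
uniformly in $y_0$.
Note that $\lambda^{k/2}\lambda^{(1-\rho)(n-k)/2}\lambda^m=1$.

\emph{Low frequencies.}
Suppose $\lambda r_0<1$.
Then $r=r_0$ and $M=\lambda^{1-\rho}$.
For $y\in B$ we have $|\nabla_y\partial_\xi^\alpha F_\lambda|\le C_\alpha\lambda^{m+1}M^{|\alpha|}$.
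Since $\int f=0$ and $\|f\|_{L^1}\le C$, it follows that $\|u_\lambda\|_M\le C\lambda^m\lambda r_0$.
By \eqref{eq:dyadic},
\begin{equation}\label{eq:low}
\|T_{a_\lambda}f\|_{L^1}\le C\lambda r_0 .
\end{equation}

\emph{High frequencies.}
Suppose $\lambda r_0\ge1$.
The derivative $\partial^\alpha u_\lambda$ is a finite linear combination of terms
\[
e^{i\lambda\varphi(y_0,\xi)}\int e^{-i\varphi(y,\lambda\xi)}\,\lambda^{|\alpha'|}(\partial_\xi^{\alpha'}a_\lambda)(y,\lambda\xi)\,W(y,\xi)f(y)\,dy .
\]
Here $W$ is a product of at most $|\alpha|-|\alpha'|$ factors $\lambda\partial_\xi^\gamma(\varphi(y,\xi)-\varphi(y_0,\xi))$, times a fixed function in $C_c^\infty(\Omega)$ equal to one on $K$.
For $y\in B\cap\mathcal O$, every $\xi$-derivative of $W$ is $O(M^{|\alpha|-|\alpha'|})$.
Fourier inversion therefore separates the variables:
\[
W(y,\xi)=\int\widetilde W(y,z)e^{iz\cdot\xi}\,dz,\qquad
\int\sup_{y\in B\cap\mathcal O}|\widetilde W(y,z)|\,dz\le CM^{|\alpha|-|\alpha'|}.
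\]
The symbols $\lambda^{|\alpha'|}\partial_\xi^{\alpha'}a_\lambda$ have seminorms $O(\lambda^mM^{|\alpha'|})$ in $S^0_{\rho,1-\rho}$.
Apply the $L^2$ bound for \eqref{eq:local} to these symbols and the functions $\mathbf 1_{\mathcal O}\widetilde W(\cdot,z)f$.
By Plancherel's theorem and the dilation $\xi\mapsto\lambda\xi$,
\[
M^{-|\alpha|}\|\partial^\alpha u_\lambda\|_{L^2}\le C_\alpha\lambda^{m-n/2}\|f\|_{L^2}\le C_\alpha\lambda^m(\lambda r_0)^{-n/2}.
\]
Sobolev's inequality on balls of radius $1/M$ gives $\|u\|_M\le C\sum_{|\alpha|\le2n}M^{-|\alpha|}\|\partial^\alpha u\|_{L^2}$.
Since $M\le(\lambda r_0)\lambda^{1-\rho}$, we conclude from \eqref{eq:dyadic} that
\begin{equation}\label{eq:high}
\|T_{a_\lambda}f\|_{L^1}\le C(\lambda r_0)^{(n-k)/2}(\lambda r_0)^{-n/2}=C(\lambda r_0)^{-k/2}.
\end{equation}
As $k\ge1$, the bounds \eqref{eq:low} and \eqref{eq:high} are summable over dyadic $\lambda$, uniformly in $r_0$.
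This proves \eqref{eq:atom}.

\emph{Interpolation.}
Now let $m=-\kappa(1/p-1/2)$; symbols of lower order belong to this class.
Suppose first that $a$ has compact support.
Consider the analytic family \eqref{eq:local} with amplitudes $a(y,\xi)|\xi|^{-m-\kappa z/2}$, for $0\le\operatorname{Re}z\le1$.
On $\operatorname{Re}z=0$ it is bounded on $L^2$.
Each of these operators is continuous on $L^1$, so on $\operatorname{Re}z=1$ the atomic decomposition~\cite[Chapter~III]{S} and \eqref{eq:atom} give a bound from the Hardy space $H^1$ to $L^1$.
Both bounds grow at most polynomially in $\operatorname{Im}z$, and involve only finitely many seminorms of $a$.
The Fefferman--Stein interpolation theorem for analytic families~\cite{FS}, at $z=2/p-1$, shows that $T_a$ is bounded on $L^p$.

For general $a$, multiply by $\chi_0(\xi/R)$, where $\chi_0\in C_c^\infty$ equals one near the origin.
The seminorms stay bounded as $R\to\infty$, and the operators converge strongly on $L^2$.
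Fatou's lemma completes the proof.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:wave} and~\ref{cor:FL}}

\begin{proof}[Proof of Corollary~\ref{cor:wave}]
The operator $e^{-itH}$ is an elliptic Fourier integral operator of order zero, associated with the graph of the bicharacteristic flow at time $t$~\cite{DG}.
Its projection $\pi$ is $(y,\xi)\mapsto(x(t;y,\xi),y)$, which has maximal rank $n+k(t)$.
By homogeneity, $k(t)\le n-1$.
Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:known}(b) to $e^{-itH}(1-\Delta)^{-\sigma/2}$, where $\Delta$ is the Laplacian of any Riemannian metric.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:FL}]
Shrink $\Omega$ to a relatively compact neighborhood of $K$.
Theorem~\ref{thm:osc}, with $\lambda=|\xi|$, $M=1$ and phase $\Phi(\cdot,\xi/|\xi|)$, gives
\[
\|e^{i\Phi(\cdot,\xi)}a(\cdot,\xi)\|_A\le C|\xi|^{m+k/2}.
\]
Integrating against $|\hat f(\xi)|$ proves the case $p=1$.
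The case $p=2$ is the $L^2$ theorem~\cite[Chapter~IX]{S}.
Analytic interpolation in the order gives the remaining cases.
\end{proof}

\end{document}
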